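# CONFIDENCE INTERVALS FOR THE DERIVATIVES OF A BOUNDARY WITH AN UNKNOWN TAIL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_t=g(x_t)+u_t$, $t\le T$, with independent errors $u_t\ge0$ and a boundary $g$ in a known Hölder class of order $r>1$ on $[0,1]^d$. We ask what inference is possible without a model for the tail of $u_t$ at zero. We assume that, below a known probability level, $\ln F(u|x)$ changes by at most $K\|x-x'\|^\rho$ between $x$ and $x'$, for known $K$ and $\rho\in[0,1]$. Uniformly valid intervals for $g(x)$ are then unbounded with high probability. For the derivatives of $g$, however, we construct a rank interval that is valid in every finite sample.

Suppose also that the design density is bounded above and below and that $F/f$ is Lipschitz in the tail. At each error law in the interior of the model, the length is then within a constant factor of the shortest that any valid interval can have at that law. If the tail has index $\alpha$, the length for a derivative of order $[m]$ is of order
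$$T^{-(r-[m])/(r\alpha+d-\rho(\alpha-2)_+)},$$
with a logarithmic gain when $\alpha=2$ and $\rho>0$. The procedure neither knows nor estimates $\alpha$. For $\rho=0$ the optimality extends to irregular error laws, against competitors that are valid for a larger $K$.

# 1 Introduction

*Marginal effects at a boundary*

Chernozhukov (1998) estimates a conditional boundary and its derivatives by the local polynomial extreme regression quantile. This is the polynomial that is highest on average among those lying under the data in a window. He stresses the derivatives, since they measure marginal effects.

His central inequality bounds the estimation error by local minima of the errors, which are not observed. For inference he takes $F(u|x)\sim c(x)u^\alpha$ and derives a limit law under undersmoothing. He estimates its nuisance parameters from a parametric likelihood, following Smith (1994). The best bandwidth also depends on $\alpha$, and gives the rate $T^{-(r-[m])/(r\alpha+d)}$.

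Later work retains a model for the tail. Hall and Van Keilegom (2009) give limit laws for local linear fits. Jirak, Meister and Reiß (2014) adapt point estimates to $r$ and $\alpha$ by estimating $\alpha$. Drees, Neumeyer and Selk (2019) and Selk, Tillier and Marigliano (2022) obtain uniform rates. The inference methods of Daouia, Florens and Simar (2010), Chernozhukov and Fernández-Val (2011) and Müller and Wang (2017) are asymptotic and assume a domain of attraction. Finite-sample methods for quantile regression (Chernozhukov, Hansen and Jansson 2009) concern a quantile of positive order.

We ask which features of the boundary can be covered with no tail model, and at what cost in length.

*Formulation and results*

We leave the shape of the tail free and require only that it be comparable across covariate values:
$$F(u|x)\le e^{K\|x-x'\|^\rho}F(u|x')\quad\text{whenever }F(u|x')\le\bar\tau. \tag{1.1}$$
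Under (1.1), a low conditional quantile may be far above the boundary, but it is parallel to the boundary up to a quantile spacing. Spacings can be estimated. This makes inference on derivatives possible where inference on the level is not.

Section 2 constructs two procedures, and Section 3 proves their finite-sample validity. The first is an observable error bound for the extreme regression quantile. The second inverts a rank test and selects its own bandwidth and ranks.

Section 4 contains the main result. Under the conditions given there, the length of the rank interval matches a lower bound computed separately at each error law, so ignorance of the tail costs only a constant factor. For $\rho>0$ and $\alpha>2$ the optimal rate is polynomially faster than the rate above. Section 5 treats the level. We know of no earlier intervals for boundary derivatives with either the validity or the optimality proved here.

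Several ingredients are borrowed. Chernozhukov and Fernández-Val (2011), the closest work on inference, normalize extreme regression quantiles by spacings. Dümbgen (2002) uses local rank tests in regression, and bounding a rank statistic by biased coin tosses follows Rosenbaum (1987). Our bandwidth scan is in the spirit of Lepski (1990). Judging an interval at each distribution follows Low (1997), Cai, Low and Xia (2013) and Armstrong and Kolesár (2018). All proofs are in the Appendix.

# 2 Construction of the Intervals

Fix $x_0\in(0,1)^d$, an error probability $\gamma\le1/10$, and the integer $k\ge1$ with $k<r\le k+1$. The target is $D^mg(x_0)$, where $1\le[m]\le k$ and $[m]=\sum_im_i$. We write $\|\cdot\|$ for the maximum norm. All polynomials have degree at most $k$.

The known constants are $r$, the Hölder constant $C$, and $K,\rho,\bar\tau$ in (1.1). Put
$$\Gamma=e^K,\quad\lambda=\lceil20\Gamma^3\rceil,\quad H=(4dk^2)^d,\quad L=\ln(10H^2/\gamma),\quad j_i=2^i\lambda\lceil40L\rceil\quad(i\ge0).$$
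For a window $N_h=\{x:\|x-x_0\|\le h/2\}\subset[0,1]^d$, put
$$b=Cd^kh^r,\qquad\varepsilon=Kh^\rho .$$

Any cube in $N_h$ that we use is cut into $H$ congruent *cells*, and we keep the first $n$ observations of each cell. Call $i$ *admissible* if $\lambda^2j_i\le\bar\tau n$. For a polynomial $P$, let $e^A_{(j)}(P)$ be the $j$th smallest residual $y_t-P(x_t)$ in cell $A$. For admissible $i$, define the *spread*
$$S_i(P)=\max_Ae^A_{(\lambda j_i)}(P)-\min_Ae^A_{(j_i/\lambda)}(P).$$

**The closed-form interval.** Use the cube $N_h$, with $n$ the smallest cell count. For any fitted polynomial $P$, report
$$D^mP(x_0)\pm(2k^2/h)^{[m]}\{S_0(P)+2b\}. \tag{2.1}$$
If $i=0$ is not admissible, report $\mathbb R$. In particular $P$ may be the extreme regression quantile $\hat P$, which maximizes $\sum_{x_t\in N_h}P(x_t)$ subject to $P(x_t)\le y_t$ for all $x_t\in N_h$.

**The rank interval.** Consider the bandwidths $h\in\{1,\frac12,\frac14,\dots\}$ with $N_h\subset[0,1]^d$. Each has a *pilot cube* $x_0+(h/4,h/2]^d$ and a *test cube* $x_0+[-h/2,0]^d$. Let $n=n(h)$ be the smallest count in their $2H$ cells. The pilot cubes are disjoint from each other and from all test cubes.

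1. For each admissible $i$, compute on the pilot cube
$$w_i=\min\{1,\ 3b/\inf_PS_i(P)\},$$
and reset $w_i$ to zero if $w_i<h^\rho$. Put $V=V(h)=\sum_ij_iw_i^2$.

2. Scan the bandwidths downward until $V(h)<L$ for the first time, and let $\hat h$ be the preceding bandwidth. If there is none, report $\mathbb R$. The remaining steps use $h=\hat h$.

3. Draw $\nu\sim\mathrm{Binomial}(n,\frac12)$. For each ordered pair $(A,A')$ of distinct test cells, label the first $\nu$ observations of $A$ with $+1$ and the first $n-\nu$ of $A'$ with $-1$.

4. Given $P$, add $b$ to the residuals labelled $+1$ and subtract $b$ from the others. Sort the $n$ values increasingly, with $-1$ first in ties. Let $Z(j)$ be the sum of the first $j$ labels. Reject $P$ if, for some pair,
$$\sum_iw_iZ(j_i)>\tanh(\varepsilon/2)\sum_iw_ij_i+4\sqrt{LV}. \tag{2.2}$$

5. Let $I_m$ be the closed convex hull of $\{D^mP(x_0):P\text{ is not rejected}\}$.

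The numerical constants are chosen for short proofs and are very conservative.

# 3 Finite-Sample Properties

## 3.1 Assumptions and Preliminaries

Throughout, the $u_t$ are independent given the design, with distribution functions $F(\cdot|x_t)$. These vanish for $u<0$ and are positive for $u>0$. Let $Q(\cdot|x)$ be the left-continuous quantile function. We write $F$ and $Q$ when $x=x_0$.

**Assumption 1** *The function $g$ is $k$ times continuously differentiable, and $|D^ag(x)-D^ag(x')|\le C\|x-x'\|^{r-k}$ whenever $[a]=k$.*

**Assumption 2** *Inequality (1.1) holds for all $u,x,x'$, where $K>0$, $\rho\in[0,1]$ and $\bar\tau\in(0,1)$.*

Call an interval *valid* if it has coverage at least $1-\gamma$ under every model that satisfies Assumptions 1 and 2. The next two assumptions are used only to study length, and the procedures do not use their constants.

**Assumption 3** *The $x_t$ are i.i.d., with a density on $[0,1]^d$ between $p_->0$ and $p_+<\infty$.*

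**Assumption 4** *There are $B\ge1$ and $\tau^*\in(\bar\tau,1)$ such that each $F(\cdot|x)$ is continuous on $(-\infty,Q(\tau^*|x)]$. On $(0,Q(\tau^*|x))$ it has a positive derivative $f(\cdot|x)$, and $\sigma(u|x)=F(u|x)/f(u|x)$ is $B$-Lipschitz in $u$.*

REMARKS:

(1) Suppose $F(u|x)\sim c(x)u^\alpha$ uniformly, with $c$ bounded above and below, as in the distribution theory of Chernozhukov (1998). Then Assumption 2 holds with $\rho=0$, any $K>\ln(\sup c/\inf c)$ and $\bar\tau$ small. Assumption 2 also permits atoms, gaps and tails in no domain of attraction.

(2) For gamma or Weibull errors with a fixed shape and a $\rho$-Hölder log-scale, Assumption 2 holds with that $\rho$.

(3) Assumption 4 is a one-sided form of the condition of Csörgő and Révész (1978). It covers gamma and Weibull laws, the rapidly varying tail $e^{-1/u}$, and tails with no index, such as $\sigma(u)=u\{2+\sin\ln\ln(1/u)\}$.

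Write $\ell=\ln(1/\gamma)$. The letters $M$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, $r$ and the constants in the assumptions in force.

## 3.2 An Observable Bound for the Extreme Regression Quantile

**Theorem 1** OBSERVABLE ERROR BOUND. *Under Assumptions 1 and 2, conditionally on any design, with probability at least $1-\gamma$ the interval (2.1) contains $D^mg(x_0)$ for all $P$ and all $1\le[m]\le k$.*

**Theorem 2** SIZE OF THE BOUND. *Under Assumptions 1–3 there is $M$ such that, if $M\ell/(Th^d)\le\bar\tau$, then with probability at least $1-\gamma$ the interval (2.1) around $\hat P$ has length at most*
$$Mh^{-[m]}\{Q(M\ell/(Th^d))+h^r\}.$$

For regularly varying tails this is the order of the error bound in Theorem 3 of Chernozhukov (1998). Making the bound observable therefore costs nothing in rate.

## 3.3 Coverage of the Rank Interval

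**Theorem 3** COVERAGE. *Under Assumptions 1 and 2, for every $T$ and conditionally on any design,*
$$\Pr\{D^mg(x_0)\in I_m\text{ for all }1\le[m]\le k\}\ge1-\gamma .$$

# 4 On the Length of the Intervals

## 4.1 General Results

We consider two cases, each with a function $J$ that measures the information in one observation about a shift of size $h^r$.

*Case I: $\rho=0$ and $F$ is arbitrary.* Put
$$J(h)=\sup\big\{F(u+h^r):\ u\in\mathbb R,\ \ 2\lambda^4F(u-)\le\min\{F(u+h^r),\bar\tau\}\big\}.$$
Taking $u=0$ shows that $J(h)\ge F(h^r)$.

*Case II: $\rho\in[0,1]$ and Assumption 4 holds.* With $s(\tau)=\sigma(Q(\tau)|x_0)$, put
$$J(h)=\int_0^{\bar\tau}\min\Big\{1,\frac{h^r}{s(\tau)}\Big\}^2\,1\{s(\tau)\le h^{r-\rho}\}\,d\tau. \tag{4.1}$$
A small shift $h^r$ changes $\ln F$ at level $\tau$ by about $h^r/s(\tau)$. The indicator removes the levels at which (1.1) could explain that change.

In both cases $J$ is nondecreasing with values in $(0,1]$. Define
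$$h_T=\inf\{h>0:\ Th^dJ(h)\ge\ell\}.$$
We allow $\gamma$ to depend on $T$, with $\ell/T\to0$. Then $h_T\to0$.

**Theorem 4** LENGTH. *Under Assumptions 1–3, in either case and for all large $T$,*
$$\Pr\{|I_m|\le Mh_T^{r-[m]}\text{ for all }1\le[m]\le k\}\ge1-\gamma .$$

**Theorem 5** LOWER BOUND AT EACH ERROR LAW. *Let Assumption 3 hold, and fix a model that satisfies Assumption 1 with $C/2$.*

*(a) In Case II, suppose the model satisfies Assumption 2 with $(K/2,\tau^*)$ in place of $(K,\bar\tau)$. For all large $T$, every valid interval $I$ for $D^mg(x_0)$ satisfies, at this model,*
$$\Pr\{|I|\ge ch_T^{r-[m]}\}\ge\tfrac12 .$$

*(b) In Case I, suppose the model satisfies Assumption 2. The same conclusion holds for every interval that is valid with $K'$ in place of $K$, where $K'$ depends only on $K$ and $\bar\tau$.*

REMARKS:

(1) The competitor in Theorem 5 may be randomized and may be designed for the given model. The interval $I_m$ is the same for all models.

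(2) The proof of (a) uses coverage at only two models, whose error laws agree near zero. Knowing $\alpha$ and $c(x)$, when they exist, would not improve the order of the length.

## 4.2 Special Cases: Weibull Tails and Atoms

**Corollary 1** *Under Assumptions 1–4, suppose $F(u)\asymp u^\alpha$ as $u\searrow0$, and put $T_\gamma=T/\ell$. Then in Case II*
$$h_T^{r-[m]}\asymp\begin{cases}T_\gamma^{-(r-[m])/(r\alpha+d)}&\text{if }\alpha<2\text{ or }\rho=0,\\[2pt](T_\gamma\ln T_\gamma)^{-(r-[m])/(2r+d)}&\text{if }\alpha=2,\ \rho>0,\\[2pt]T_\gamma^{-(r-[m])/(r\alpha+d-\rho(\alpha-2))}&\text{if }\alpha>2.\end{cases}$$

REMARKS:

(1) The first line is the rate of the extreme regression quantile with its best bandwidth. Here it is the length of a valid interval, obtained without undersmoothing.

(2) For fixed $\gamma$ and $\alpha<2$, the integral (4.1) is dominated by bounded ranks. For $\alpha>2$ it is dominated by ranks of order $h_T^{-2\rho}$, which are intermediate when $\rho>0$. For $\alpha=2$ all dyadic ranks in between contribute equally. A change of regime at $\alpha=2$ is familiar from parametric models (Smith 1985).

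(3) In Case I no density is needed. If $F(u)$ is at least a multiple of $u^\alpha$ near zero, the length is $O(T_\gamma^{-(r-[m])/(r\alpha+d)})$. If $F(0)>0$, it is $O(T_\gamma^{-(r-[m])/d})$. One interval attains both bounds.

## 4.3 Global Inference

**Corollary 2** *Let $\mathcal C\subset(0,1)^d$ be compact and $\gamma$ fixed. There is a band for $D^mg$ on $\mathcal C$ with simultaneous coverage at least $1-\gamma$ under Assumptions 1 and 2. Under the conditions of Corollary 1, with probability at least $1-\gamma$ for large $T$, its width is at most of the order given there with $T_\gamma=T/\ln T$.*

For $\rho=0$ this is the sup-norm estimation rate that follows from Theorem 10 of Chernozhukov (1998).

# 5 Inference on the Boundary Itself

The following result adapts the argument of Bahadur and Savage (1956).

**Theorem 6** IMPOSSIBILITY. *Fix $T$ and the design.*

*(a) A valid interval for $g(x_0)$ is unbounded below with probability at least $1-\gamma$, at every model satisfying Assumptions 1 and 2.*

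*(b) Suppose an interval for $D^mg(x_0)$ has coverage at least $1-\gamma$ under Assumption 1 alone. At every such model, it contains any given real number with probability at least $1-\gamma$.*

Thus Assumption 2 cannot simply be dropped, and it helps with the derivatives but not with the level.

# 6 Conclusion

When lower tails are comparable across covariate values, the marginal effects at a boundary can be covered in finite samples with no tail model. Under the conditions of Section 4 the length is optimal, up to constants, at each error law. We have taken the smoothness and comparability constants as known. We have not determined sharp constants, or what can be gained when $\ln F(u|\cdot)$ is smoother than Lipschitz.

# APPENDIX: Proofs of Theorems and Lemmas

NOTATION. Let $P_g$ be the Taylor polynomial of $g$ at $x_0$, so that $|g-P_g|\le b$ on $N_h$. Write $u_t=Q(U_t|x_t)$, with $U_t$ i.i.d. uniform and independent of the design. Let $\operatorname{osc}$ denote supremum minus infimum over the cube in use. Put $\Lambda=10\Gamma^2$, $\tau_i=j_i/n$ and
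$$\Omega_i=Q(\Lambda\tau_i)-Q(\tau_i/\Lambda),\qquad\Omega_i^+=Q(\lambda^2\tau_i)-Q(\tau_i/\lambda^2).$$

We use three elementary facts. First, on a cube of side $a$, Markov's polynomial inequality gives
$$|D^m\Delta|\le\tfrac12(2k^2/a)^{[m]}\operatorname{osc}\Delta\qquad([m]\ge1). \tag{A.1}$$
A polynomial $\Delta$ therefore oscillates by at most $\frac14\operatorname{osc}\Delta$ on each cell. Hence some cells $A,A'$ satisfy
$$\inf_A\Delta-\sup_{A'}\Delta\ge\tfrac12\operatorname{osc}\Delta. \tag{A.2}$$

Second, for $x,x'\in N_h$,
$$Q(v|x')\le Q(e^\varepsilon v|x)\qquad\text{if }v\le\bar\tau\text{ and }e^\varepsilon v<1. \tag{A.3}$$
Indeed, at $u=Q(e^\varepsilon v|x)$ either $F(u|x')>\bar\tau\ge v$, or (1.1) gives $F(u|x')\ge v$.

Third, for $j\le n/2$, Chernoff's bounds for the $j$th smallest of $n$ uniforms give
$$\Pr\{U_{(j)}\notin[j/(2n),2j/n]\}\le2e^{-j/6}. \tag{A.4}$$

**Lemma 1** *Fix the design, a cube in $N_h$ and an admissible $i$. There is an event $E_i$, determined by the $U_t$ in that cube, with $\Pr(E_i^c)\le4He^{-j_i/(6\lambda)}$, on which*
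$$\Omega_i+\tfrac12\operatorname{osc}(P-P_g)\le S_i(P)+2b\ \text{ for all }P,\qquad S_i(P_g)\le\Omega_i^++2b .$$
*Moreover $\sum_i\Pr(E_i^c)\le\gamma/8$.*

PROOF. Let $E_i$ be the event that, in every cell, the uniforms of ranks $j_i/\lambda$ and $\lambda j_i$ lie in the ranges in (A.4). Since $\lambda\ge2\Gamma\Lambda$, (A.3) shows that the ordered errors in each cell then satisfy
$$Q(\tau_i/\lambda^2)\le u_{(j_i/\lambda)}\le Q(\tau_i/\Lambda),\qquad Q(\Lambda\tau_i)\le u_{(\lambda j_i)}\le Q(\lambda^2\tau_i).$$
This bounds $S_i(P_g)$. For $\Delta=P-P_g$ and the cells in (A.2),
$$e^{A'}_{(\lambda j_i)}(P)\ge Q(\Lambda\tau_i)-\sup_{A'}\Delta-b,\qquad e^A_{(j_i/\lambda)}(P)\le Q(\tau_i/\Lambda)-\inf_A\Delta+b .$$
Subtracting gives the first inequality. The last claim follows from $j_i/(6\lambda)\ge6L2^i$. ■

**Lemma 2** *Let $F_1,F_2$ be positive on $(0,u_1]$ and tend to zero at zero. Suppose $\sigma_1=F_1/F_1'$ and $\sigma_2=F_2/F_2'$ are positive and $B$-Lipschitz. Then:*

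*(i) $\sigma_1(u)\le Bu$, and $\ln\sigma_1$ is a $B$-Lipschitz function of $\ln F_1$;*

*(ii) if $|\ln(F_1/F_2)|\le K$, then $\sigma_1\le2e^{1+2KB}\sigma_2$.*

PROOF. We have $(\ln F_1)'=1/\sigma_1$. Its integral diverges at zero, so $\sigma_1(0+)=0$. Also $d\ln\sigma_1/d\ln F_1=\sigma_1'$. This proves (i).

For (ii), let $a=\sigma_1(u)$ and integrate over $[u-a/(2B),u]$. There $\sigma_1\ge a/2$, so $\int1/\sigma_1\le1/B$ and $\int1/\sigma_2\le1/B+2K$. The Lipschitz bound on $\sigma_2$ gives $\int1/\sigma_2\ge B^{-1}\ln\{1+a/(2\sigma_2(u))\}$. Compare the two bounds. ■

PROOF OF THEOREM 1. Combine Lemma 1 for $i=0$ with (A.1). ■

PROOF OF THEOREM 2. Put $\pi=p_-/(4Hp_+)$. By (A.1), we can also cut $N_h$ into a bounded number of congruent small cubes, on each of which any polynomial $\Delta$ oscillates by at most $\frac\pi4\operatorname{osc}\Delta$. By Chernoff's bounds and Lemma 1, the following hold together with probability at least $1-\gamma$:

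- $n\ge cTh^d$, and each cell contains at least a fraction $\pi$ of the observations in $N_h$;
- each small cube contains an observation with $U_t\le M\ell/(\Gamma Th^d)$, and hence $u_t\le\bar u:=Q(M\ell/(Th^d))$;
- $E_0$ occurs.

The polynomial $P_g-b$ is feasible. Let $P$ be feasible with at least the same objective value, and put $\Delta=P-P_g$. Feasibility gives $\sup\Delta\le\bar u+b+\frac\pi4\operatorname{osc}\Delta$.

The sample mean of $\Delta$ is at least $-b$. It is at most $\sup\Delta-\frac{3\pi}4\operatorname{osc}\Delta$, as one sees from the cell where $\Delta$ is smallest. Hence $\operatorname{osc}\Delta\le2(\bar u+2b)/\pi$, and in particular $\hat P$ exists. Finally,
$$S_0(\hat P)\le S_0(P_g)+\operatorname{osc}(\hat P-P_g),\qquad S_0(P_g)\le Q(\lambda^2j_0/n)+2b\le\bar u+2b .$$
■

PROOF OF THEOREM 3. Condition on the design and on the pilot cubes. It suffices to bound the probability that $P_g$ is rejected.

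Fix a pair of test cells. Up to order, the labels and uniforms of its $n$ observations are i.i.d. pairs, with a fair label independent of the uniform. The statistic in (2.2) gives the $j$th label the coefficient $a_j=\sum_{i:j_i\ge j}w_i$, and
$$\sum_ja_j=\sum_iw_ij_i,\qquad\sum_ja_j^2=\sum_{i,i'}(w_i\sqrt{j_i})(w_{i'}\sqrt{j_{i'}})2^{-|i-i'|/2}\le6V. \tag{A.5}$$

Put $Y=e^{-\varepsilon}U$ for plus labels and $Y=U$ for minus labels. Let $Z^Y(j)$ be the label sum when the observations are sorted by $Y$. If a minus and a plus observation satisfy $Y_-\le\min(Y_+,\bar\tau)$, then $u_-\le u_+$ by (A.3). At $P=P_g$ the minus observation then comes first in Step 4.

Let $j_*$ be the largest admissible $j_i$. By (A.4), the $j_*$ smallest values of $Y$ are at most $\bar\tau$, except with probability $e^{-L}$. On this event $Z(j)\le Z^Y(j)$ for all $j\le j_*$. Otherwise some plus observation would be among the first $j$ only in Step 4, and some minus observation only in the order of $Y$. That pair would contradict the preceding paragraph.

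Given the values of $Y$, the labels are independent, with means at most $(e^\varepsilon-1)/(e^\varepsilon+1)=\tanh(\varepsilon/2)$. By Hoeffding's inequality and (A.5), inequality (2.2) holds for $Z^Y$ with probability at most $e^{-L}$. Summing over pairs gives $2H^2e^{-L}\le\gamma$. ■

PROOF OF THEOREM 4.

*1. The scan reaches a bandwidth of order $h_T$.* Put $h_*=2h_T$ and $t_*=\ell/(Th_*^d)$, so that $t_*\le J(h_*)\le1$. Put $t_-=\bar\tau t_*/(4\lambda^2)$. Let $M_0$ be a large constant, and let $T$ be large enough that some bandwidth exceeds $M_0h_*$.

For each bandwidth $h\ge M_0h_*$, require that $n(h)\ge cTh^d$, and that $E_i$ hold on the pilot cube for all admissible $i$ with $\tau_i\ge t_-$. These levels have $j_i\ge c(h/h_*)^d\ell$. The requirement therefore fails with probability at most $M\exp\{-c(h/h_*)^d\ell\}$. For $M_0$ large these probabilities sum to at most $\gamma/4$, and the requirement implies $j_0/n\le t_-$. We show that it also implies $V(h)\ge L$.

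In Case I, choose $u$ such that $t=\min\{F(u+h_*^r),\bar\tau\}$ satisfies $t\ge\bar\tau t_*/2$ and $2\lambda^4F(u-)\le t$. Some admissible $i$ has $t/2<\lambda^2\tau_i\le t$, and so $\tau_i\ge t_-$. For this $i$ we have $\Omega_i^+\le h_*^r\le b$. Lemma 1 gives $w_i=1$, so $V\ge j_i\ge L$.

In Case II, let $\psi$ be the integrand of $J(h_*)$. For large $T$ it vanishes above $\bar\tau/\lambda^2$. Any $\tau\ge t_*/2$ with $\psi(\tau)>0$ then lies in $[\tau_i,2\tau_i)$ for an admissible $i$ with $\tau_i\ge t_-$.

Since $dQ/d\ln\tau=s$, Lemma 2(i) gives $\Omega_i^+\le Ms(\tau)$. By Lemma 1, before resetting, $w_i\ge\min\{1,b/(Ms(\tau))\}$. Now $s(\tau)\le h_*^{r-\rho}$ and $r>\rho$. So for $M_0$ large the weight is not reset, and $w_i^2\ge\psi(\tau)$. Hence
$$V=n\sum_i\tau_iw_i^2\ge n\int_{t_*/2}^{\bar\tau}\psi\ge nt_*/2\ge L .$$
In both cases, $\hat h\le2M_0h_*$ with probability at least $1-\gamma/4$.

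*2. The pilot is accurate at $\hat h$.* Condition on the design. Let $G_a$ be the event that $V\ge L$ at the $a$th bandwidth, and $R_a$ the event that some $E_i$ fails there. The pairs $(G_a,R_a)$ are independent over $a$, because the pilot cubes are disjoint. The probability that some $E_i$ fails at $\hat h$ is thus at most
$$\sum_a\Pr(R_a)\Pr(G_1\cap\dots\cap G_{a-1}\cap G_{a+1}^c)\le\frac\gamma8\sum_a\Pr\{\text{the scan stops at }a\text{ or }a+1\}\le\frac\gamma4 .$$
Outside this event, Lemma 1 and $\inf_PS_i(P)\le3b/w_i$ give
$$\Omega_i\le5b/w_i\qquad\text{whenever }w_i>0. \tag{A.6}$$
From now on we condition also on the pilot cubes, assume (A.6), and use only levels with $w_i>0$.

*3. A distant polynomial raises every label sum.* Put $\kappa=1/(4\Gamma)$ and $\mu_i=\min\{1-\kappa,40\Gamma w_i\}$. Fix a pair $(A,A')$. Let $v_i$ be the $j_i$th smallest of its $n$ uniforms, and let $Z^U$ be the label sum in the order of the uniforms. Suppose $v_i\in[\tau_i/2,2\tau_i]$ for all $i$. We claim that
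$$Q\big(e^\varepsilon(1+4\mu_i)v_i\big)-Q\big(e^{-\varepsilon}(1-\mu_i)v_i\big)\le M_1b \tag{A.7}$$
for a constant $M_1$.

Both arguments lie in $[\tau_i/\Lambda,\Lambda\tau_i]$. In Case I we have $w_i=1$, so (A.6) suffices. In Case II, the logarithm of the ratio of the arguments is at most $2\varepsilon+4\mu_i+\mu_i/\kappa\le Mw_i$, because $\varepsilon\le Kw_i$. On this range $s\le M\Omega_i\le Mb/w_i$, by Lemma 2(i) and (A.6). This proves (A.7).

Let $P$ be any polynomial for which $\Delta=P-P_g$ satisfies
$$\inf_A\Delta-\sup_{A'}\Delta>(M_1+4)b. \tag{A.8}$$
By (A.3) and (A.7), in Step 4 of the construction every plus observation with $U\le(1+4\mu_i)v_i$ precedes every minus observation with $U>(1-\mu_i)v_i$.

Let $X_i$ count the plus observations with $v_i<U\le(1+4\mu_i)v_i$. Let $X_i'$ count the minus observations with $(1-\mu_i)v_i<U\le v_i$. The first $j_i$ sorted values either contain all plus observations with $U\le(1+4\mu_i)v_i$, or contain no minus observation with $U>(1-\mu_i)v_i$. In either event,
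$$Z(j_i)\ge Z^U(j_i)+2\min(X_i,X_i'). \tag{A.9}$$
The right side does not depend on $P$.

*4. Such a polynomial is rejected.* Given $v_i$, the count $X_i$ is binomial with mean at least $\mu_ij_i/2$, and $X_i'$ is at least a Binomial$(j_i-1,\mu_i/2)$ variable. A binomial $X$ satisfies $X\ge(1-\kappa)EX-z/(2\kappa)$ with probability at least $1-e^{-z}$.

Take $z=L+i$, and use also (A.4) and Hoeffding's inequality with (A.5). Except with probability $5e^{-L}$, all $v_i$ lie in the required ranges and
$$2\min(X_i,X_i')\ge(1-\kappa)\mu_ij_i-8\Gamma(L+i)\ \text{ for all }i,\qquad\sum_iw_iZ^U(j_i)\ge-4\sqrt{LV}.$$

Since $j_0\ge800\Gamma^3L$ and $\sum_i(1+i)^22^{-i}=12$, the Cauchy–Schwarz inequality gives $8\Gamma\sum_iw_i(L+i)\le\sqrt{LV}$. Since $\tanh(\varepsilon/2)\le\min\{1-4\kappa,Kw_i/2\}$, we also have
$$(1-\kappa)\mu_i-\tanh(\varepsilon/2)\ge2\kappa\min\{1,40\Gamma w_i\}.$$
By (A.9), inequality (2.2) follows once
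$$2\kappa\sum_iw_ij_i\min\{1,40\Gamma w_i\}>9\sqrt{LV}.$$
If the levels with $40\Gamma w_i\ge1$ carry at least half of $V$, the left side is at least $2\kappa\sqrt{j_0V/2}\ge10\sqrt{LV}$. Otherwise it is at least $10V\ge10\sqrt{LV}$, since $V\ge L$.

Summing over pairs, the exceptional probability is at most $5H^2e^{-L}=\gamma/2$. Outside it, (A.2) and (A.8) show that every unrejected $P$ has $\operatorname{osc}(P-P_g)\le2(M_1+4)b$ on the test cube. That cube contains $x_0$, so (A.1) gives $|I_m|\le M\hat h^{r-[m]}$. The three exceptional probabilities sum to at most $\gamma$. ■

PROOF OF THEOREM 5. Choose a smooth $\varphi$ supported in $[-\frac12,\frac12]^d$, with $0\le\varphi\le1$ and $D^m\varphi(0)\ne0$. For small constants $a$ and $c_0$, put
$$h=c_0h_T,\qquad\delta=ah^r,\qquad q(x)=\delta\varphi((x-x_0)/h).$$
For $a$ small, $g_1=g-q$ satisfies Assumption 1.

We construct an error law $F_1$ in the required class with the following property. The Kullback–Leibler divergence of the given conditional law of $y$ from its law under $(g_1,F_1)$ is zero outside $N_h$ and at most $MJ(Mh)$ inside.

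This suffices. For $c_0$ small, the divergence for the whole sample is at most $MTh^dJ(h_T/2)\le Mc_0^d\ell$. The event $\{D^mg_1(x_0)\notin I\}$ has probability at most $\gamma$ under $(g_1,F_1)$. If it had probability at least $1/4$ under the given model, the divergence would be at least that of Bernoulli$(1/4)$ from Bernoulli$(\gamma)$. For $\gamma\le1/10$ this is at least $c\ell$, which is impossible for $c_0$ small. So with probability at least $3/4-\gamma$, the interval contains both $D^mg(x_0)$ and $D^mg_1(x_0)$. They differ by $a|D^m\varphi(0)|h^{r-[m]}$.

*Part (b).* Put $\pi=J(h)$. Leave the error law unchanged outside $N_h$, and for $x\in N_h$ put
$$F_1(u|x)=(1-\pi/2)F(u-q(x)|x)+\tfrac12\min\{F(u),\pi\}.$$
The new law of $y$ dominates $1-\pi/2$ times the old one, so the divergence is at most $\pi$.

By (1.1), $F(u|x)/F(u)\in[\bar\tau/\Gamma,\Gamma/\bar\tau]$ whenever $F(u)>0$. If $F(u)>\pi$, the definition of $J$ gives $F(u-h^r)\ge\bar\tau F(u)/(2\lambda^4)$. Hence, for all $u$ and $x$,
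$$\frac{\bar\tau^2}{4\Gamma\lambda^4}F(u)\le F_1(u|x)\le\Big(\frac\Gamma{\bar\tau}+1\Big)F(u).$$
This gives Assumption 2 with $\rho=0$ and a constant $K'$ as stated.

*Part (a): construction.* Put $u_1=Q(\bar\tau/\Gamma)$ and $\sigma_0=\sigma(\cdot|x_0)$. On $(0,u_1]$ we have $F(\cdot|x)\le\bar\tau$ and $|\ln\{F(\cdot|x)/F\}|\le K$. Lemma 2 then gives, uniformly in $x$,
$$\sigma(u|x)\asymp\sigma_0(u)\asymp s(F(u|x))\ \text{ on }(0,u_1],\qquad\sigma(u|x)\ge c\,\sigma_0(u_1)\ \text{ on }[u_1,Q(\tau^*|x)). \tag{A.10}$$

Put $\zeta=h^{r-\rho}$, so that $\delta\le a\zeta$, and take $T$ large enough that $\zeta\le\sigma_0(u_1)$. On $(0,u_1]$ let $\chi$ be $2\sigma_0/\zeta-1$ clipped to $[0,1]$. Set $\chi=0$ to the left and $\chi=1$ to the right. Then $\chi$ is $(2B/\zeta)$-Lipschitz and vanishes for $u\le\zeta/(2B)$. Define
$$F_1(u|x)=F\big(u-q(x)\chi(u)\,\big|\,x\big).$$
For $a\le1/(4B)$ the inner map is increasing, with slope at least $1/2$. So $F_1(\cdot|x)$ is a distribution function, and it equals $F(\cdot|x)$ near zero.

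*Part (a): Assumption 2.* We need only consider $u$ with $\chi(u)>0$. Put $v=u-q(x)\chi(u)$ and $v'=u-q(x')\chi(u)$, and suppose $F(v'|x')\le\bar\tau$. We have
$$|v-v'|\le M\delta\min\{1,\|x-x'\|/h\}\le Ma\zeta\|x-x'\|^\rho .$$
By (A.10) and the Lipschitz property, $\sigma(\cdot|x')\ge c\zeta$ on the part of $[u-\delta,u]$ below $Q(\tau^*|x')$. Integrating $1/\sigma$ from $v'$ to $v$ gives
$$F(v|x')\le e^{Ma\|x-x'\|^\rho}F(v'|x').$$
Here we take $a$ so small that $\bar\tau e^{Ma}<\tau^*$, which keeps the integration below $Q(\tau^*|x')$, and that $Ma\le K/2$. The hypothesis on the model gives $F(v|x)\le e^{K\|x-x'\|^\rho/2}F(v|x')$. Together these prove (1.1) for $F_1$.

*Part (a): divergence.* Fix $x\in N_h$, and in this paragraph write $F,f,\sigma,q$ for their values at $x$. The variable $z=y-g(x)$ has distribution function $F(z)$ under the given model. Under the new one it has distribution function $F(z+\xi(z))$, where
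$$\xi(z)=q\{1-\chi(z+q)\}\in[0,\delta].$$
The two laws agree outside $E=\{z:\chi(z+q)<1\}$. On $E$ they have densities $f$ and $f_1=f(z+\xi)(1+\xi')$. The divergence is the integral over $E$ of the nonnegative function $f\ln(f/f_1)-f+f_1$. Note that $d\ln f/d\ln F=1-\sigma'$ is bounded by $1+B$ in absolute value.

Let $z_*$ be the largest $z\le u_1$ with $\sigma(z)\le2B\delta$, and put $t=F(z_*)$. For large $T$ we have $\sigma(z_*)=2B\delta$ and $z_*+\delta<u_1$, and hence $F(z_*+\delta)\le et$. For $0<z\le z_*$,
$$\ln(f/f_1)\le\ln2+(1+B)\ln\{et/F(z)\}.$$
Also $\int_{-\infty}^{z_*}f_1\le et$. So the region $z\le z_*$ contributes at most $Mt$. By (A.10) and Lemma 2(i), $s\le Mh^r$ on $[t/2,t]$, which gives $t\le2J(Mh)$.

For $z\in E$ with $z>z_*$, we have $2B\delta<\sigma(z)\le M\zeta$. Then $\sigma\ge\sigma(z)/2$ on $[z,z+\xi]$, and $|\xi'|\le2B\delta/\zeta$. Thus $|\ln(f_1/f)|\le M\delta/\sigma(z)\le M$, and the integrand is at most $Mf(z)\{\delta/\sigma(z)\}^2$. Substituting $\tau=F(z)$ and using (A.10) bounds this contribution by $MJ(Mh)$. ■

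PROOF OF COROLLARY 1. Lemma 2(ii), applied in both directions to $F$ and $u^\alpha$, gives $\sigma(u|x_0)\asymp u$. Hence $s(\tau)\asymp\tau^{1/\alpha}$. Up to constant factors in $J$ and in its argument, $J(h)$ is therefore
$$h^{r\alpha}+h^{2r}\int_{h^{r\alpha}}^{h^{(r-\rho)\alpha}}\tau^{-2/\alpha}\,d\tau .$$
In the three cases this is of order $h^{r\alpha}$, $h^{2r}\ln(1/h)$ and $h^{r\alpha-\rho(\alpha-2)}$. Solving $h^dJ(h)\asymp1/T_\gamma$ gives the result. ■

PROOF OF COROLLARY 2. Take a $T^{-1/d}$-net of $\mathcal C$ with at most $MT$ points. At each point compute all the intervals $I_a$, with $\gamma/(MT)$ in place of $\gamma$. For $x\in\mathcal C$ and the nearest net point $x_0$, report
$$\sum_{a\ge m,\ [a]\le k}I_a\,\frac{(x-x_0)^{a-m}}{(a-m)!}\ \pm\ Cd^k\|x-x_0\|^{r-[m]} .$$
Coverage follows from Theorem 3 and Taylor's formula. By Assumption 2 and Lemma 2, the relation $s(\tau)\asymp\tau^{1/\alpha}$ is uniform in $x_0$. The conditions on $T$ in part 1 of the proof of Theorem 4 therefore hold uniformly over the net. The width bound follows because $T^{-1/d}\le h_T$. ■

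PROOF OF THEOREM 6. Let $R$ be a polynomial that is positive on $[0,1]^d$, and let $G$ be the uniform distribution function on $[0,\min R]$. Consider the boundary $g-R$ with error law
$$F_1(u|x)=(1-\pi)F(u-R(x)|x)+\pi G(u).$$
The law of the sample is within $T\pi$ of the original one in total variation, and $\pi>0$ is arbitrary. Since $D^mR(x_0)$ is also arbitrary, this proves (b).

For (a), take $R$ constant. For $u<R$, the function $F_1(u|x)$ does not depend on $x$. For $u\ge R$, it equals $(1-\pi)F(u-R|x)+\pi\ge F(u-R|x)$, so it inherits (1.1). Letting $\pi\to0$ shows that the interval contains $g(x_0)-R$ with probability at least $1-\gamma$. Apply the reverse Fatou lemma along $R=1,2,\dots$. ■
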